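# When the Fuzzy ISODATA Process Finds Well-Separated Clusters from Almost Every Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fuzzy k-means criterion with exponent $\omega>1$ is considered for data consisting of $k$ clusters of radius $\delta$, whose centers are at least $L$ apart and span an affine space of dimension $r$. Let $p=2\omega/(\omega-1)$. It is shown that every local minimum is global if $r<p$, a certain index $\tau$ is positive, and $L/\delta$ exceeds an explicit bound. The index is positive for centers in convex position, and for almost all centers and cluster proportions. Under a further nondegeneracy condition, the fuzzy ISODATA (fuzzy c-means) process converges to the optimal partition from almost every start. For centers of diameter $D$ in convex position with a fixed angular margin, a ratio $L/\delta$ of order $(D/L)^{p-1}$ suffices. These conclusions can fail when $r>p$. For $r\geqslant2$ and $k=4r$, no strictly convex, continuously differentiable replacement for the power $u^\omega$ brings the exponent below $r-1$.

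## 1. Introduction

In reference [2], Dunn proved that globally optimal fuzzy partitions approach the maximally separated partition of a data set as its separation index grows. The process proposed for computing them [1, 3] is only a descent method. It converges to stationary points [4, 5], and from special starts these can be arbitrarily poor [6]. We know of no published theorem which guarantees that it finds three or more clusters without a favorable start.

Related criteria give little reason to expect such a theorem. The hard k-means criterion and the Gaussian likelihood both have bad local optima with three well-separated clusters [7, 8]. In the hard case no amount of separation helps, since one prototype can serve the two closest clusters while two others divide a third.

In this paper we show that the fuzzy criterion behaves differently. Suppose that the cluster centers span fewer than $2\omega/(\omega-1)$ dimensions, that the centers and proportions avoid a closed null set, and that the clusters are sufficiently tight. Then the optimal fuzzy partition is the only local minimum (Theorems 3 and 5). For nondegenerate data, the unmodified process reaches it from almost every start (Theorem 6). When $\omega=2$, the dimension condition admits any number of clusters in three-dimensional space, and up to four clusters in any space. We also determine the best exponent of separation attainable, for centers in convex position, by any smooth strictly convex fuzzifier of the kind considered in [10]. The power functions approach it (Theorems 4 and 8).

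The number $2\omega/(\omega-1)$ comes from Yu, Cheng and Huang [9], who studied the stability of a single fixed point, the one with all prototypes at the mean of the data. Here it controls all stationary points away from the clusters. The proof combines the trace argument behind Earnshaw's theorem in electrostatics with a count of linear constraints. The boundary case, in which the dimension equals this number, is not settled here.

## 2. Separation Indices

Let $V$ be a real inner product space of finite dimension $d$. Let $X\subset V$ consist of $n>k\geqslant2$ points, and let $P=\{X_1,\dots,X_k\}$ be a partition of $X$. Choose distinct *sites* $z_1,\dots,z_k$ and a radius $\delta$ such that $\|x-z_j\|\leqslant\delta$ for $x\in X_j$. Put $Z=\{z_1,\dots,z_k\}$ and

$$L=\min_{j\ne l}\|z_j-z_l\|,\qquad D=\operatorname{diam}Z,\qquad w_j=|X_j|/n,\qquad w_*=\min_j w_j .$$

Let $r$ be the dimension of the affine hull of $Z$, so that $r\leqslant\min(d,k-1)$.

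The ratio $L/\delta$ is comparable to the index $\alpha(k,P)$ of [2], which is the least distance between clusters divided by the greatest cluster diameter. We always have $\alpha\geqslant L/(2\delta)-1$. Conversely, taking $z_j\in X_j$ and $\delta=\max_j\operatorname{diam}X_j$ gives $L/\delta\geqslant\alpha$. By Theorem 1 of [2], $P$ is the unique maximally separated partition when $L/\delta>4$.

For prototypes $v=(v_1,\dots,v_k)\in V^k$ and memberships $u_i(x)\geqslant0$ with $\sum_iu_i(x)=1$, the criterion is

$$J_\omega(u,v)=\sum_{i=1}^k\sum_{x\in X}u_i(x)^\omega\|x-v_i\|^2,\qquad\omega>1 .$$

Write $s=2/(\omega-1)$, $p=s+2=s\omega$ and $\ell_i=\|v_i-x\|$, and let $\mathbb E$ denote the average over $x\in X$. Minimization over $u$ gives the familiar formulas [3, 11]

$$\rho=\Big(\sum_i\ell_i^{-s}\Big)^{-1/s},\qquad u_i=(\rho/\ell_i)^s,\qquad F(v):=\frac1n\min_uJ_\omega(u,v)=\mathbb E\,\rho^2 . \tag{1}$$

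If some $\ell_i$ vanishes, then $\rho=0$, and any memberships supported on the prototypes equal to $x$ are optimal. In all cases

$$k^{-1/s}\min_i\ell_i\leqslant\rho\leqslant\min_i\ell_i .$$

The function $F$ is analytic on $\Omega=(V\setminus X)^k$. Put $W_i=\mathbb E\,u_i^\omega$, which is positive because $n>k$. For a direction $h\in V^k$ put

$$t_i=\langle v_i-x,h_i\rangle/\ell_i^2,\qquad m=\sum_iu_it_i .$$

**Lemma 1.** $F$ is continuously differentiable on $V^k$, with

$$\tfrac12\nabla_iF=\mathbb E\,u_i^\omega(v_i-x). \tag{2}$$

On $\Omega$, half of its second derivative in the direction $h$ is

$$Q(h)=\sum_iW_i\|h_i\|^2-p\,\mathbb E\,\rho^2\Big(\sum_iu_it_i^2-m^2\Big). \tag{3}$$

Regarded as functions of $y=(v_i-x)_{i\leqslant k}$, the vectors $f_i(y)=u_i^\omega y_i$ satisfy

$$\sum_i\|f_i(y)-f_i(y')\|\leqslant(p-1)\max_i\|y_i-y_i'\| . \tag{4}$$

*Proof.* Where no $y_i$ vanishes, the derivatives of $\log\ell_i$, $\log\rho$ and $\log u_i^\omega$ in the direction $h$ are $t_i$, $m$ and $p(m-t_i)$. Since $u_i^\omega\ell_i^2=\rho^2u_i$, formulas (2) and (3) follow. The bounds $\rho\leqslant\min_i\ell_i$ and $\|f_i\|\leqslant\rho$ extend (2) continuously to the remaining points.

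The contribution of one point $x$ to (3) has absolute value at most $(p-1)\sum_iu_i^\omega\|h_i\|^2$. As $\sum_iu_i^\omega\leqslant1$, the associated bilinear form is bounded by $(p-1)\max_i\|h_i\|\max_i\|h_i'\|$. If no component of $y$ or $y'$ vanishes, the segment between them has only finitely many singular points, and integration gives (4). The general case follows by continuity. (Q.E.D.)

By (2), the prototypes of any stationary point lie in the convex hull $\operatorname{Co}X$. We call a stationary point a *strict saddle* if it lies in $\Omega$ and $Q(h)<0$ for some $h$.

Our second index depends only on the sites and proportions. Define

$$F_0(v)=\sum_jw_j\,\rho(z_j)^2,\qquad\Gamma(v)=\tfrac12\sum_i\|\nabla_iF_0(v)\|,\qquad M(v)=\max_j\min_i\|z_j-v_i\|,$$

and put

$$\tau=\inf\big\{\Gamma(v)/M(v)\;:\;v\in(\operatorname{Co}Z)^k,\ M(v)>0,\ v_i\in Z\text{ for some }i\big\}. \tag{5}$$

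Thus $\tau$ measures how far the prototypes must be from equilibrium when one site is occupied and another is not.

## 3. Stationary Points and Maximally Separated Partitions

We begin near the sites. Put

$$\eta=\frac14\Big(\frac{w_*}{4kp\omega}\Big)^{1/s},\qquad K=1+k^{1/s}w_*^{-1/2},\qquad B=\{v:\|v_j-z_j\|\leqslant\eta L\text{ for all }j\}.$$

Since $\eta<1/4$, any $v$ with $M(v)\leqslant\eta L$ lies in $B$ after relabeling.

**Theorem 1.** If $L/\delta\geqslant K/\eta$, then $F$ has exactly one stationary point $v^*$ in $B$, and its relabelings are the global minimizers of $F$. Its memberships satisfy

$$u_j(x)>\tfrac12,\qquad 1-u_j(x)\leqslant k\big(2(K+1)\delta/L\big)^s\qquad(x\in X_j). \tag{6}$$

Furthermore, for any sites and proportions,

$$M(v)\leqslant\eta L\ \Rightarrow\ \Gamma(v)\geqslant w_*M(v)/4 . \tag{7}$$

*Proof.* Let $v\in B$ and $x\in X_j$. Then $\ell_j\leqslant2\eta L$, while $\ell_i\geqslant L/2$ for $i\ne j$. Hence $u_i\leqslant\epsilon:=w_*/(4kp\omega)$ for $i\ne j$, and $W_j\geqslant w_*(1-\omega k\epsilon)\geqslant3w_*/4$. On $\Omega$ we have $\rho|t_i|\leqslant\|h_i\|$, so

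$$\rho^2\Big(\sum_iu_it_i^2-m^2\Big)\leqslant\rho^2\sum_{i\ne j}u_i(t_i-t_j)^2\leqslant2k\epsilon\|h\|^2 .$$

Therefore $Q(h)\geqslant w_*\|h\|^2/4$. Integrating as in Lemma 1, we obtain

$$\tfrac12\langle\nabla F(v)-\nabla F(v'),\,v-v'\rangle\geqslant w_*\|v-v'\|^2/4\qquad(v,v'\in B).$$

Thus $B$ contains at most one stationary point. The same calculation applies to $F_0$, whose gradient vanishes at $z=(z_1,\dots,z_k)$, and this gives (7).

A global minimizer $v^*$ exists, because projection onto $\operatorname{Co}X$ increases no $\ell_i$. Since $F(v^*)\leqslant F(z)\leqslant\delta^2$, each $X_j$ contains a point with $\rho\leqslant\delta w_*^{-1/2}$. Consequently $M(v^*)\leqslant K\delta\leqslant\eta L$, and $v^*\in B$ after relabeling. Finally, (6) follows from $k\epsilon<1/2$, $\ell_j\leqslant(K+1)\delta$ and $\ell_i\geqslant L/2$. (Q.E.D.)

The next result treats stationary points away from the clusters. Its constant does not depend on the number, proportions or arrangement of the clusters.

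**Theorem 2.** Let $r<p$, and put $\gamma=1/r-1/p$ and $R=1+4p\gamma^{-1/2}$. Every stationary point of $F$ with $\|v_i-z_j\|\geqslant R\delta$ for all $i,j$ is a strict saddle.

*Proof.* Put $\epsilon=1/(R-1)=\sqrt\gamma/(4p)$. At every point within $\delta$ of a site we have $\delta\leqslant\epsilon\ell_i$ for all $i$. In particular $v\in\Omega$.

Both $v_i$ and $x\in X$ lie within $\delta$ of the affine hull of $Z$. So the unit vector $e_i=(v_i-x)/\ell_i$ has a component of length at most $2\epsilon$ orthogonal to that hull. The quadratic form $\xi\mapsto\mathbb E\,u_i^\omega\langle e_i,\xi\rangle^2$ therefore has trace at least $(1-4\epsilon^2)W_i$ on a subspace of dimension $r$. Choose a unit vector $\xi_i$ at which its value is at least $(1-4\epsilon^2)W_i/r$.

Consider directions $h_i=a_i\xi_i$ with $a\in\mathbb R^k$, and put $N=\sum_iW_ia_i^2$. By the choice of $\xi_i$,

$$\mathbb E\,\rho^2\sum_iu_it_i^2\geqslant(1-4\epsilon^2)N/r . \tag{8}$$

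The conditions $m(z_1)=\dots=m(z_k)$ are $k-1$ homogeneous linear equations in the $k$ unknowns $a_i$. Fix a nonzero solution, and let $m_0$ be the common value.

We now show that $m$ is nearly constant on the data. Write $m=\sum_i\langle b_i,h_i\rangle$, where $b_i=u_i(v_i-x)/\ell_i^2$. Move $x\in X_j$ to $z_j$ along a segment in unit time. The logarithmic derivatives of $\ell_i$ and $\rho$ are at most $\epsilon$ in absolute value, so that of $u_i$ is at most $2s\epsilon$. The inversion $y\mapsto y/\|y\|^2$ has derivative of norm $\|y\|^{-2}$. Hence $\|b_i'\|\leqslant(2s+1)\epsilon\|b_i\|$. Since $(2s+1)\epsilon=(2p-3)\epsilon<1/2$, Gronwall's inequality gives

$$\|b_i(z_j)-b_i(x)\|\leqslant(4p-6)\epsilon\,\|b_i(x)\| .$$

By the Cauchy–Schwarz inequality, at the point $x$,

$$\rho\,|m-m_0|\leqslant(4p-6)\epsilon\sum_iu_i\frac{\rho}{\ell_i}|a_i|\leqslant(4p-6)\epsilon\Big(\sum_iu_i^\omega a_i^2\Big)^{1/2}.$$

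Stationarity gives $\mathbb E\,\rho^2m=\frac12\langle\nabla F,h\rangle=0$. Therefore

$$\mathbb E\,\rho^2m^2\leqslant\mathbb E\,\rho^2(m-m_0)^2\leqslant(4p-6)^2\epsilon^2N . \tag{9}$$

Substituting (8) and (9) into (3), we find

$$Q(h)\leqslant pN\big[-\gamma+4\epsilon^2+(4p-6)^2\epsilon^2\big]<pN\big[-\gamma+16p^2\epsilon^2\big]=0 .\qquad\text{(Q.E.D.)}$$

The index $\tau$ allows us to show that there are no other stationary points.

**Theorem 3.** Suppose that

$$r<p,\qquad\tau>0,\qquad\frac L\delta\geqslant C\Big(1+\frac1\tau\Big),\quad\text{where } C=\frac{\max\{K,\ p(R+1)\}}{\eta}. \tag{10}$$

Then every stationary point of $F$ is a relabeling of $v^*$ or a strict saddle. In particular, every local minimum of $F$ or of $J_\omega$ is global, and assigning each point to its largest membership gives the maximally separated partition $P$.

*Proof.* Let $v$ be stationary. By Theorem 2 we may assume that some prototype is within $R\delta$ of a site. Move that prototype to the site, and move every other prototype to its nearest point in $\operatorname{Co}Z$. Call the result $v'$. No prototype has moved more than $R\delta$.

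For $x\in X_l$, the vectors $v_i-x$ and $v_i'-z_l$ differ by at most $(R+1)\delta$. Averaging (4) over $X$ and using $\nabla F(v)=0$, we get $\Gamma(v')\leqslant(p-1)(R+1)\delta$. By (5), $M(v')\leqslant\Gamma(v')/\tau$. Hence

$$M(v)\leqslant R\delta+(p-1)(R+1)\delta/\tau\leqslant\eta L,$$

and Theorem 1 shows that $v$ is a relabeling of $v^*$.

Now let $(u,v)$ be a local minimum of $J_\omega$. By convexity in $u$, the memberships are optimal for $v$, so $v$ is stationary for $F$ by (2). It cannot be a strict saddle, because the optimal memberships are continuous on $\Omega$. The last assertion follows from (6). (Q.E.D.)

For fixed $\omega$ and $r$, the constant $C$ is bounded by a polynomial in $k$ and $1/w_*$. It does not otherwise involve $n$ or $d$.

## 4. Positivity of the Index $\tau$

We say that the sites are in *convex position with margin* $\theta>0$ if for each $j$ there is a unit vector $\nu_j$ with

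$$\langle\nu_j,z_l-z_j\rangle\geqslant\theta\|z_l-z_j\|\quad\text{for all }l.$$

Such a $\theta$ exists whenever every site is a vertex of $\operatorname{Co}Z$, for example when the sites are affinely independent.

**Theorem 4.** For sites in convex position with margin $\theta$,

$$\tau\geqslant w_*\theta k^{-\omega}(\eta L/D)^{p-1}.$$

Hence, for $r<p$, condition (10) holds whenever

$$L/\delta\geqslant C'\theta^{-1}(D/L)^{p-1},\qquad C'=2Ck^\omega w_*^{-1}\eta^{1-p}. \tag{11}$$

*Proof.* Let $v$ be admissible in (5), with $v_i=z_j$. If $M(v)\leqslant\eta L$, use (7). Otherwise let $z_l$ be a site at which $M(v)$ is attained. Every term of

$$-\tfrac12\nabla_iF_0=\sum_qw_q\,u_i(z_q)^\omega(z_q-z_j)$$

has a nonnegative component along $\nu_j$. Since $\rho(z_l)\geqslant k^{-1/s}M(v)$, the component of the term $q=l$ is at least $w_*\theta k^{-\omega}M(v)^p/D^{p-1}$. Divide by $M(v)>\eta L$. (Q.E.D.)

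At a site inside $\operatorname{Co}Z$, the pulls of the other sites may cancel. The following result shows that this is exceptional.

**Theorem 5.** Let $H$ be an affine subspace of positive dimension. Among all pairs $(z,w)$ of distinct sites in $H$ and positive real proportions, those with $\tau>0$ form an open set of full Lebesgue measure. On this set $\tau$ is locally bounded away from zero.

*Proof.* Call $(z,w)$ *balanced* if some $v$ admissible in (5) has $\Gamma(v)=0$. Suppose that a sequence of pairs converges to $(z,w)$ and that their indices tend to zero. Choose admissible $v$ along the sequence with $\Gamma/M\to0$. By (7), eventually $M(v)>\eta L$, and a limit point of these $v$ shows that $(z,w)$ is balanced. It follows that $\tau$ vanishes exactly at balanced pairs, that these form a closed set, and that $\tau$ is locally bounded away from zero elsewhere.

It remains to show that the balanced pairs form a null set. Scaling $w$ does not affect the property, so we let $w$ range over $(0,\infty)^k$. For a balanced pair, let $U\ne\emptyset$ index the sites that carry no prototype, and let $z_j$ be an occupied site. Occupied sites contribute nothing to $\nabla F_0$. Thus $v$ is a critical point of

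$$G(v,w)=\sum_{l\in U}w_l\,\rho(z_l)^2 .$$

Fix $U$, $j\notin U$ and $Z_U=\{z_l:l\in U\}$. Then $G$ is analytic on $(H\setminus Z_U)^k\times(0,\infty)^U$. The set $\{\nabla_vG=0\}$, like every real analytic set, is a countable union of analytic manifolds $\Sigma$ [12]. By Sard's theorem, almost every $(w_l)_{l\in U}$ is a regular value of the projection of every $\Sigma$ onto the weights. Fix such a value.

On $\Sigma$ we have $dG=\sum_l\rho(z_l)^2dw_l$, and exterior differentiation gives

$$\sum_{l\in U}d\big(\rho(z_l)^2\big)\wedge dw_l=0 .$$

At a point of the fiber over the fixed weights, evaluate this form on a vector tangent to the fiber and a vector projecting to the $l$-th coordinate direction. We see that $\rho(z_l)$ is locally constant on the fiber. Hence the vector of numbers $c_l=w_l\rho(z_l)^p$ takes only countably many values over all critical points $v$.

By (2), each prototype of a critical point solves

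$$\sum_{l\in U}c_l\|y-z_l\|^{-p}(y-z_l)=0 .$$

The left side is analytic in $y$ and unbounded on each component of $H\setminus Z_U$, so its zeros form a null set. Thus $z_j$ is confined to a null set determined by $Z_U$ and $(w_l)_{l\in U}$.

For each of the finitely many choices of $U$ and $j$, the corresponding balanced pairs form a $\sigma$-compact set, being the projection of a locally closed set. Fubini's theorem completes the proof. (Q.E.D.)

The local lower bound makes the theorem applicable to finite data, whose proportions are rational. Near almost every $(z,w)$, a single bound on $\delta$ serves for all data sets, of any size.

## 5. Convergence of the Fuzzy ISODATA Process

One step of the process computes optimal memberships for $v$ and replaces $v$ by $T(v)$, where

$$T_i(v)=\frac{\mathbb E\,u_i^\omega x}{W_i}=v_i-\frac{\nabla_iF(v)}{2W_i}. \tag{12}$$

The map $T$ is analytic on $\Omega$. We call $X$ *nondegenerate* if the Jacobian determinant of $T$ is nonzero almost everywhere on $\Omega$.

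**Lemma 2.** Let $n\geqslant k(d+1)$, and suppose that $d\geqslant2$ or $\omega=2$. Then almost every $X\in V^n$ is nondegenerate.

*Proof.* The determinant is analytic in $(v,X)$ on the set where no prototype equals a data point. This set is connected if $d\geqslant2$, and the determinant is a rational function if $\omega=2$. By Fubini's theorem, one pair $(v,X)$ with nonzero determinant suffices.

Take distinct $v_i$ and let $X_i=v_i+\epsilon Y_i$. Here $Y_i$ consists of $n_i\geqslant d+1$ nonzero vectors which span $V$ and sum to zero, and $\sum_in_i=n$. As $\epsilon\to0$, we have $T_i-v_i=O(\epsilon^{s+1})$ and $nW_i\to n_i$. Differentiation of (12) gives

$$nW_i\,(T'h)_i=p\sum_xu_i^\omega(m-t_i)(x-T_i).$$

Points outside $X_i$ contribute $O(\epsilon^{s+1})$. For $x=v_i+\epsilon y$,

$$m-t_i=\epsilon^{s-1}\big(c_i\|y\|^{s-2}\langle y,h_i\rangle+o(1)\big),\qquad c_i=\sum_{l\ne i}\|v_l-v_i\|^{-s}.$$

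So $\epsilon^{-s}T'$ tends to a block diagonal map with the positive definite blocks $h_i\mapsto(pc_i/n_i)\sum_{y\in Y_i}\|y\|^{s-2}\langle y,h_i\rangle y$. (Q.E.D.)

We can now prove the principal result. The convergence argument follows [13]. The treatment of saddles follows the scheme of [14], without requiring $T'$ to be invertible at the saddle.

**Theorem 6.** Assume (10). From every start, the fuzzy ISODATA process converges to a relabeling of $v^*$ or to a strict saddle. If $X$ is nondegenerate, it converges to a relabeling of $v^*$ from Lebesgue almost every start in $V^k$.

*Proof.* After one step, all prototypes lie in $\operatorname{Co}X$. Since $F\geqslant F(v^*)>0$, some data point always has $\rho^2\geqslant F(v^*)$. Hence $W_0\leqslant W_i\leqslant1$ along the orbit, for a constant $W_0>0$. Keeping the memberships fixed during a step, we obtain

$$F(v)-F(Tv)\geqslant W_0\|Tv-v\|^2\geqslant\tfrac12W_0\|\nabla F(v)\|\,\|Tv-v\| . \tag{13}$$

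The steps therefore tend to zero, and the limit points form a connected set of stationary points with a common value $\bar F$. If $\bar F=F(v^*)$, this set is finite and so is a single point.

Otherwise, by Theorem 3, a limit point $\bar v$ is a strict saddle, and $F$ is analytic near it. The Łojasiewicz inequality states that $|F-\bar F|^{1-a}\leqslant c\|\nabla F\|$ near $\bar v$, for some $a\in(0,1)$ and $c>0$. With (13), this bounds each step taken near $\bar v$ by a constant times the decrease of $(F-\bar F)^a$. An orbit that comes sufficiently close to $\bar v$ thus stays near it and has finite length. So the orbit converges to $\bar v$.

At a strict saddle $\bar v$, the derivative $T'$ is self-adjoint for the inner product $\sum_iW_i\langle h_i,h_i'\rangle$, with quadratic form $\sum_iW_i\|h_i\|^2-Q(h)$. By (3) its eigenvalues are nonnegative, and at least one exceeds 1. Split $V^k=V^+\oplus V^-$, with eigenvalues at least $\lambda>1$ on $V^+$ and in $[0,1]$ on $V^-$. Measure both components in this inner product, and use the norm $\max(\|h^+\|,\|h^-\|)$.

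Choose a closed ball $O\subset\Omega$ about $\bar v$ on which $T-T'(\bar v)$ has Lipschitz constant $\epsilon<(\lambda-1)/2$. Suppose that two orbits stay in $O$ forever, and that their difference $\Delta$ satisfies $\|\Delta^+\|>\|\Delta^-\|$. The next difference $\tilde\Delta$ then satisfies

$$\|\tilde\Delta^+\|\geqslant(\lambda-\epsilon)\|\Delta^+\|>(1+\epsilon)\|\Delta^+\|\geqslant\|\tilde\Delta^-\| .$$

By induction the difference grows without bound, which is impossible. The closed set $O_\infty$ of points whose orbits stay in $O$ therefore meets each translate of $V^+$ at most once, and so is null.

The interiors of countably many such balls cover all strict saddles. Let $S$ be the union of their sets $O_\infty$ with $V^k\setminus\Omega$. Then $S$ is null, and every orbit that converges to a strict saddle enters $S$. For nondegenerate $X$, the map $T$ is a local diffeomorphism at almost every point of $\Omega$, so preimages in $\Omega$ of null sets are null. By induction on the time of first entry, almost no orbit enters $S$. (Q.E.D.)

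## 6. Necessary Restrictions and Other Fuzzy Extensions

Neither the restriction on $r$ nor the condition $\tau>0$ can be omitted from (10). The calculation in the first part below is that of [9].

**Theorem 7.**

(i) Let $r>p$ and $k\geqslant r+1$. There is a nonempty open set of proportions and sites in convex position in $\mathbb R^r$ for which, whenever $\delta$ is small enough, $F$ has a nonglobal local minimum that attracts an open set of starts.

(ii) For every $\omega>1$ there are data sets on the line, with sites $-1,0,1$, fixed proportions and arbitrarily small radius, for which $F$ has a nonglobal local minimum.

*Proof.* (i) Place all prototypes at the mean $\bar x$ of $X$. This point is stationary. With $e=(\bar x-x)/\|\bar x-x\|$ and $\bar h=\frac1k\sum_ih_i$, formula (3) becomes

$$Q(h)=k^{-\omega}\sum_i\big(\|h_i\|^2-p\,\mathbb E\langle e,h_i-\bar h\rangle^2\big).$$

For equal masses at the vertices of a regular simplex, $\mathbb E\langle e,\xi\rangle^2=\|\xi\|^2/r$, so $Q$ is positive definite. This persists if one vertex is split into $k-r$ nearby points of the circumscribed sphere, and under further small perturbations. The eigenvalues of $T'$ then lie in $[0,1)$. The value of $F$ stays away from zero, whereas $\min F\leqslant\delta^2$.

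(ii) Take $\pm1$ once each, and take $-\delta,0,\delta$ each $N$ times. Consider the cube of half-side $\delta/4$ about $v^0=(-\delta,0,\delta)$. The middle points contribute zero to $nF$ at $v^0$, and at least $3^{-2/s}N\delta^2/16$ on the boundary of the cube. The contribution of $\pm1$ is analytic near $v=0$ and has zero gradient there, so it varies by $O(\delta^2)$ on the cube.

For a large $N$ depending only on $\omega$, all boundary values therefore exceed $F(v^0)$. This remains true when the repeated points are slightly separated. The cube then contains a local minimum, which is not global for small $\delta$. (Q.E.D.)

The bound (11) grows with $D/L$. Since [2] points out that the k-means criterion has infinitely many smooth extensions, one may ask whether another extension needs less. Call $g:[0,1]\to[0,1]$ a *fuzzifier* if it is continuously differentiable and strictly convex, with $g(0)=0$ and $g(1)=1$. Let $J_g$ be the criterion with $g(u_i(x))$ in place of $u_i(x)^\omega$; cf. [10].

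**Theorem 8.** Let $r\geqslant2$, $k=4r$ and $0<\epsilon<1$, and let $g$ be any fuzzifier. There are data sets in $\mathbb R^r$, with $k$ clusters of equal size, sites in convex position with margin $1/4$, and $D/L$ arbitrarily large, such that

$$L/\delta\geqslant(D/L)^{r-1-\epsilon}$$

and $J_g$ has a nonglobal local minimum.

*Proof.* Let $a$ range over the $2r$ signed coordinate vectors, and choose for each a unit vector $a'\perp a$. For large $\Lambda$, take the $2r$ pairs of sites $\Lambda a\pm a'$. Let the cluster at such a site $z$ be $\{z\pm\delta a'\}$, where $\delta=\Lambda^{-(r-1-\epsilon)}$. Then $L=2$ and $D/L\sim\Lambda$. The vectors $\nu=-(2a\pm a')/\sqrt5$ give a margin of at least $1/\sqrt{10}-o(1)$. Thus the geometric requirements hold for large $\Lambda$.

For $y>0$, let $A(y)$ be the value of $g$ at the maximizer of $u-yg(u)$ on $[0,1]$. Then $A$ is nonincreasing and $A(y)\leqslant1/y$. Put $\kappa=g'(1)$.

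Suppose that the prototype nearest to $x$ is at distance $\ell>0$. Its optimal membership $u_0$ is the largest, so $u_0\geqslant1/k$. The Lagrange conditions, with multiplier $\lambda=g'(u_0)\ell^2\leqslant\kappa\ell^2$, give

$$g(u_i)=A(\ell_i^2/\lambda),\qquad g(u_i)\,\ell_i\leqslant\kappa\ell^2/\ell_i . \tag{14}$$

Call $g(u_i)\ell_i$ the *pull* of $x$ on $v_i$. All pulls of $x$ vanish if $\ell=0$. If $\ell/\ell_i\to0$ for all prototypes but the nearest, then (14) gives $u_0\to1$ and $\lambda/\ell^2\to\kappa$.

We shall confine each $v_i$ to a closed ball with center $o_i$, in such a way that

$$S_i:=\sum_xg(u_i(x))\langle v_i-x,\,v_i-o_i\rangle>0 \tag{15}$$

whenever $v_i$ is on the boundary of its ball and the memberships are optimal. A minimizer of $J_g$ under these constraints is then interior, since otherwise moving $v_i$ toward $o_i$ would lower $J_g$. It is therefore a local minimum.

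In both constructions below, some data point has no prototype within distance $1/4$. The local minimum then has value at least $g(1/k)/16$, while the global minimum is at most $n\delta^2\to0$. Put $q=r-\epsilon/2$.

*Case 1: $A(y)\leqslant y^{-q/2}$ along a sequence $y\to\infty$.* Take $\Lambda^2=4\kappa y$ along this sequence, and fix $0<b<g(1/k)/\kappa$. Use the following $4r$ balls:

- one of radius $1/2$ about the midpoint of one pair of sites;
- one of radius $b\delta$ about each of the two points of one cluster in another pair;
- one of radius $\delta$ about each of the remaining $4r-3$ sites.

The four points of the first pair have $\ell\leqslant2$, and their distances to the other prototypes lie between $\Lambda$ and $3\Lambda$. Their pulls on those prototypes are at most $3\Lambda A(y)=O(\Lambda^{1-q})=o(\delta)$. Every other point has $\ell\leqslant2\delta$, so by (14) its pull on a prototype not assigned to its cluster is $O(\delta^2)$.

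A prototype of the first or third kind has memberships tending to 1 at its own points, whose centroid is $o_i$. On the boundary we therefore have $S_i=1+o(1)$ and $S_i=(2+o(1))\delta^2$, respectively. For a prototype of the second kind, its own point contributes at least $g(1/k)b^2\delta^2$, and the other point of the cluster has pull at most $\kappa b^2\delta$. Hence

$$S_i\geqslant\big(g(1/k)-\kappa b-o(1)\big)b^2\delta^2>0 .$$

*Case 2: $A(y)>y^{-q/2}$ for all large $y$.* Fix $q<q'<r$. There is a sequence $y_j\to\infty$ with $A(2y_j)\geqslant2^{-q'/2}A(y_j)$, since otherwise iteration would contradict the hypothesis of this case. By Helly's selection theorem, we may assume that $A(y_jt)/A(y_j)$ converges for all $t\in[1,2]$ to a nonincreasing function $A_\infty(t)$. It satisfies $A_\infty(1)=1$ and $A_\infty(2)\geqslant2^{-q'/2}$.

By Lebesgue's theorem on monotone functions, $\int_1^2-(\log A_\infty)'\,dt\leqslant(q'/2)\log2$. So there is a point of differentiability $t_0\in(1,2)$ at which

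$$0\leqslant\mu:=-2t_0A_\infty'(t_0)/A_\infty(t_0)\leqslant q'<r .$$

Put $c_j=A(y_j)A_\infty(t_0)>0$. Given $\zeta>0$, for every sufficiently small $b>0$ and then all large $j$,

$$\big|A(y_jt_0(1+\sigma))/c_j-1+\mu\sigma/2\big|\leqslant\zeta b\qquad(|\sigma|\leqslant4b). \tag{16}$$

Indeed, differentiability gives this estimate for the limit function with error $\zeta b/2$. Convergence on a fine finite grid, together with monotonicity, transfers it to large $j$.

Take $\Lambda^2=\kappa t_0y_j$. Confine one prototype to the ball of radius $b^2$ about each midpoint $\Lambda a$. Confine the other $2r$ prototypes to the ball of radius $b\Lambda$ about the origin.

For a prototype of the first kind, points of the other pairs have pull $O(1/\Lambda)$. Thus $S_i=4b^4+o(1)$ on the boundary.

For one of the second kind, write $v_i=\Lambda\xi$ with $\|\xi\|=b$. At a data point near $\Lambda a$, for large $j$, we have $\lambda=\kappa(1+O(b^2))$ and

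$$\ell_i^2/\lambda=y_jt_0\big(1-2\langle a,\xi\rangle+O(b^2)\big).$$

By (14) and (16),

$$g(u_i)=c_j\big(1+\mu\langle a,\xi\rangle+O(\zeta b+b^2)\big),$$

while $\langle v_i-x,v_i\rangle=\Lambda^2\big(b^2-\langle a,\xi\rangle+o(1)\big)$. Since $\sum_a\langle a,\xi\rangle=0$ and $\sum_a\langle a,\xi\rangle^2=2b^2$, we obtain

$$S_i=8c_j\Lambda^2\big[(r-\mu)b^2+O(\zeta b^2+b^3)+o(1)\big].$$

The implied constants depend only on $r$. Choosing $\zeta$ small, then $b$ small, and then $j$ large gives (15). (Q.E.D.)

Theorem 8 shows that, for every fuzzifier, no lower bound on the index $\alpha$ alone excludes nonglobal local minima. For the class of data in that theorem, the separation required cannot be bounded by a power of $D/L$ with exponent below $r-1$. By Theorems 3 and 4, every exponent above $r-1$ is attained by one of the criteria $J_\omega$, with $p$ slightly larger than $r$.
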